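\documentclass[12pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2cm]{geometry}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\WS}{W_N^{SZ}}
\newcommand{\Pm}{P_{\max}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\Prob}{\mathrm{Prob}}

\title{Network Topology Sets the Worst-Case Work Deficit\\
of the $N$-State Continuous Maxwell Demon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The continuous Maxwell demon (CMD) measures a system at intervals $\tau$ and extracts work when it first sees the state change. Raux and Ritort extended it to $N$-state Markov systems with detailed balance, and stated that its average work per cycle is never below that of the Szilard engine. This fails already for three states in a line. We determine, within their model, how badly it can fail. Let $\ell$ be the largest number of leaves of a spanning tree of the transition network. The supremum of the deficit over all energies, barriers and $\tau$ is $k_BT\,(\log\ell-\log\log\ell-1+o(1))$ as $\ell\to\infty$, uniformly in $N$. On lines and rings of any length it is below $1.74\,k_BT$. With the barriers held fixed, the CMD does at least as well as the Szilard engine for all energies and all $\tau$ if and only if all pairs of states are joined by equal barriers. Finally, it always extracts at least a fraction $1-e^{-\tau/\trel}$ of the Szilard work, where $\trel$ is the relaxation time, and no larger fraction holds for all $N$.
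\end{abstract}

\noindent\textbf{\textit{Keywords---}} Maxwell demon, Szilard engine, correlated measurements, random spanning forests

\section{Introduction}

Maxwell's demon turns observations of a fluctuating system into work. Szilard gave it a quantitative form \cite{Szilard}: a particle found in a compartment of equilibrium probability $P_x$ yields the work $-k_BT\log P_x$ upon reversible expansion. On average, the Szilard engine therefore delivers $k_BT$ times the Shannon entropy of the compartments. Landauer and Bennett showed that erasing the record costs at least as much \cite{Landauer,Bennett}, and this engine has since been the standard against which information-to-work devices are compared.

The continuous Maxwell demon (CMD) of Ribezzi-Crivellari and Ritort \cite{RCR1,RCR2} postpones the expansion. It measures at intervals $\tau$ and acts when the outcome first changes. With two states, it usually starts in the likely state and ends in the unlikely one. Its average work is then at least $k_BT\log 2$, which is the most that a two-state Szilard engine can deliver. The two-state CMD has been placed in a general thermodynamics of interventions \cite{SW} and combined with the Szilard protocol \cite{GR}. A related engine, triggered by the first passage of a Brownian coordinate, is studied in \cite{Archambault}.

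Raux and Ritort \cite{RR} extended the CMD to $N$ states ($N$-CMD). One of their main conclusions, Equation (17) of \cite{RR}, is that its average work $W_N(\tau)$ is always at least the Szilard work $\WS$. They also asked for a graph-theoretic account of the difference between connected and fully connected networks. The two matters turn out to be related. Their inequality holds for $N=2$ and for uncorrelated measurements, but it fails in their own linear three-state model (Section~\ref{sec:three}). The size of the possible failure depends on the network.

Here we find the bounds that replace it. Throughout, the dynamics is Markovian and obeys detailed balance, and $k_BT=1$. Let $\ell$ be the largest number of leaves of a spanning tree of the network. Our main result, Theorem~\ref{thm:leaf}, is
\begin{equation}
\sup\bigl(\WS-W_N(\tau)\bigr)=\log\ell-\log\log\ell-1+o(1)\qquad(\ell\to\infty).
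\end{equation}
The supremum runs over all equilibrium probabilities, all rates on the edges of the network, and all $\tau$. The error is uniform in $N$. A ring of any length loses less than $1.74$. In contrast, any large network in which every state has at least three neighbours can be tuned so that the CMD extracts about $\log\log N$ where the Szilard engine extracts about $\log N$. Theorem~\ref{thm:rigid} identifies the barriers for which the inequality of \cite{RR} holds at all energies and all $\tau$: the network must be fully connected, with equal barriers. Theorem~\ref{thm:gap} gives the optimal bound in terms of the relaxation time. We know of no earlier correction or replacement of the inequality.

The difficulty in the upper bound is that the particle may cross many compartments between two measurements, so the observed transitions do not follow the edges of the network. We control them with Wilson's cycle popping \cite{Wilson,PW}, applied to the random rooted forests studied by Avena and Gaudilli\`ere \cite{AG}. Our comparison of two forests is in the spirit of the one-edge exchange coupling of Feder and Mihail \cite{FM}.

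Section~\ref{sec:setting} sets up the model. Section~\ref{sec:topology} proves the topological bound. Section~\ref{sec:comparison} treats fixed barriers and fixed relaxation time. Section~\ref{sec:cases} works out particular networks, including one whose power is not maximal for continuous measurements.

\section{General setting}
\label{sec:setting}

Let $V$ be a set of $N\ge2$ states with equilibrium probabilities $P_x>0$, and put $\Pm=\max_xP_x$. Detailed balance means that the rates can be written as
\begin{equation}
k_{y\leftarrow x}=c_{xy}/P_x,\qquad c_{xy}=c_{yx}\ge0,\qquad c_{xx}=0.
\end{equation}
We call the $c_{xy}$ \emph{conductances}. For a particle in a box, $P_x$ is proportional to the volume of a compartment and $c_{xy}$ to the size of an opening. For Arrhenius rates, fixing the conductances up to a common factor amounts to fixing the energies of the barrier tops. The network $G$ has an edge wherever $c_{xy}>0$, and is assumed connected. Put $d_x=\sum_yc_{xy}$. The \emph{jump chain} steps from $x$ to $y$ with probability $c_{xy}/d_x$, which does not depend on $P$.

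Let $X_t$ be the state at time $t$ and $p_t(y|x)$ the transition probability. The spectral theorem gives
\begin{equation}
p_t(x|x)=P_x+\sum_j w_{x,j}\,e^{-\lambda_jt},\qquad
w_{x,j}\ge0,\qquad \sum_jw_{x,j}=1-P_x,
\label{eq:spectral}
\end{equation}
where the $\lambda_j>0$ are the relaxation rates. In particular, $p_t(x|x)$ decreases with $t$. The relaxation time is $\trel=1/\min_j\lambda_j$.

\subsection{Thermodynamic Work and Deficit}

For a measurement interval $\tau>0$ and $y\ne x$, write
\begin{equation}
a_x=p_\tau(x|x),\qquad q_x=1-a_x,\qquad
Q(x,y)=\frac{p_\tau(y|x)}{q_x},\qquad J_{xy}=P_x\,p_\tau(y|x)=J_{yx}.
\end{equation}
We set $Q(x,x)=0$ and $Q(x,Y)=\sum_{y\in Y}Q(x,y)$. A cycle starts from an equilibrium state $x$, ends at $y$ with probability $Q(x,y)$, and yields $-\log P_y$. Thus, as in \cite{RR},
\begin{equation}
W_N(\tau)=-\sum_{x,y}P_xQ(x,y)\log P_y,\qquad \WS=-\sum_xP_x\log P_x.
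\end{equation}
The \emph{deficit} is $D=\WS-W_N(\tau)=\sum_{x,y}P_xQ(x,y)\log(P_y/P_x)$. Grouping the two orientations of each pair gives
\begin{equation}
D=\sum_{\{x,y\}}J_{xy}\Bigl(\frac1{q_x}-\frac1{q_y}\Bigr)\log\frac{P_y}{P_x}.
\label{eq:pairs}
\end{equation}
Hence $D\le0$ if more probable states are always more persistent. This is so for $N=2$ and for $\tau\to\infty$, where $q_x\propto1-P_x$. In general, a less probable state can be the more persistent one.

Since $1/q_x=1+a_x/q_x$ and $\sum_{x\ne y}J_{xy}\log(P_y/P_x)=0$, we also have
\begin{equation}
D=\sum_xD_x,\qquad D_x=P_xa_x\sum_yQ(x,y)\log\frac{P_y}{P_x}.
\label{eq:Dx}
\end{equation}

\subsection{Small Compartments}

A very small compartment is crossed without being seen. Let $Z\subseteq V$ have at least two states. For $x\in Z$, let $h_Z(x,y)$ be the probability that the jump chain started at $x$ first enters $Z\setminus\{x\}$ at $y$. For distinct $x,y\in Z$ define
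\[
c^Z_{xy}=d_x\,\Prob_x(\text{the first visit of the jump chain to $Z$ after step $0$ is at $y$}).
\]
These are the conductances of the Kron-reduced network on $Z$. They are symmetric, and they give the same effective resistances between states of $Z$ as the original network \cite{DB,LP}. With $d^Z_x=\sum_{y\in Z\setminus\{x\}}c^Z_{xy}$, we have $h_Z(x,y)=c^Z_{xy}/d^Z_x$.

\begin{lemma}
\label{lem:small}
Fix the conductances and a positive probability vector $\pi$ on $Z$, extended by zero to $V$. For $P_x=(1-\epsilon)\pi_x+\epsilon/N$,
\begin{equation}
\lim_{\tau\to0}\lim_{\epsilon\to0}D=D_Z(\pi):=\sum_{x,y\in Z}\pi_xh_Z(x,y)\log\frac{\pi_y}{\pi_x}.
\end{equation}
\end{lemma}

\begin{proof}
Build the process for every $\epsilon$ from the same jump chain $(\xi_n)$, with holding times $E_nP_{\xi_n}/d_{\xi_n}$, where the $E_n$ are independent unit exponentials. As $\epsilon\to0$, the holding times outside $Z$ vanish. The limit is an irreducible Markov process on $Z$ whose successive distinct states follow $h_Z$. Almost surely $\tau$ is not a limiting jump time. So, for $x,y\in Z$, $p_\tau(y|x)$ converges to the transition probability of that process, and $q_x$ has a positive limit.

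The terms $P_xQ(x,y)\log(P_y/P_x)$ with $x\notin Z$ are $O(\epsilon\log(1/\epsilon))$. So are those with $x\in Z$ and $y\notin Z$, because $J_{xy}\le P_y$. Finally, the kernel $Q$ of the limiting process tends to $h_Z$ as $\tau\to0$.
\end{proof}

\section{Work deficit and network topology}
\label{sec:topology}

Let $\ell\ge2$ be the largest number of leaves of a spanning tree of $G$. Let $D^*(G)$ be the supremum of $D$ over all $P$, all $\tau>0$, and all conductances that are positive exactly on the edges of $G$.

\begin{theorem}
\label{thm:leaf}
\emph{(a)} Every system with detailed balance on $G$ satisfies, for every $\tau>0$,
\[
D\le1+\log\bigl(3+(\ell-2)\Pm\bigr).
\]
If $\ell=2$, then $D\le1+2/e$.

\emph{(b)} As $\ell\to\infty$, with an implied constant independent of $G$ and $N$,
\[
D^*(G)=\log\ell-\log\log\ell-1+O\Bigl(\frac{\log\log\ell}{\log\ell}\Bigr).
\]
\end{theorem}

A large deficit requires many persistent states to end their cycles in a few more probable ones. We first bound the number of states that can do so.

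\subsection{Random Spanning Forests}

Give each state $z$ a stopping probability $\kappa_z\in[0,1]$, with at least two of them positive. At each visit to $z$, including the initial one, a walker stops with probability $\kappa_z$. Otherwise it makes a step of the jump chain. Let $b_x$ be the probability that the walker started at $x$ stops at $x$. Let $R(x,y)$ be the probability that it stops at $y$ when $\kappa_x$ is replaced by zero.

\begin{lemma}
\label{lem:forest}
For every $f:V\to[0,\infty)$,
\begin{equation}
\sum_{x,y}b_xR(x,y)f(y)\le(\ell-2)\max f+2\sum_yf(y).
\label{eq:forest}
\end{equation}
\end{lemma}

\begin{proof}
Since $f=\int_0^{\max f}\mathbf 1_{\{f>u\}}\,du$, it suffices to treat the indicator of a nonempty set $Y$.

\emph{Cycle popping.} Place under each state $z$ an infinite stack of independent cards. A card carries an arrow to a neighbour, drawn according to the jump chain. Independently, it carries a stop mark with probability $\kappa_z$. The arrow of a marked card is ignored. Whenever the top arrows form a directed cycle, remove the cards of that cycle.

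We use Wilson's theorem \cite{Wilson,PW}, \cite[Section 4.1]{LP}. If some $\kappa_z$ is positive, this procedure ends almost surely, and the final top cards do not depend on the order of the removals. They form a spanning forest $\mathcal F$ directed towards its roots, which are the states showing a mark. The walker that starts at $x$ with the original stacks and uses one card per visit stops at the root of the tree containing $x$. In particular, $x$ is a root with probability $b_x$.

\emph{Releasing one root.} Erase all marks in the stack of $x$, and let $y(x)$ be the place where the walker from $x$ now stops. The original and modified walks agree until the original one stops. If it stops at $x$, the modified walk continues from $x$ with an independent arrow and unused cards. Hence
\begin{equation}
\Prob\bigl(x\text{ is a root of }\mathcal F,\ y(x)=y\bigr)=b_xR(x,y).
\label{eq:coupling}
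\end{equation}
Suppose that $x$ is a root, with tree $\mathcal T_x$. Marked cards were never removed in producing $\mathcal F$, so the same removals are allowed in the modified stacks. After them, the top cards agree with $\mathcal F$, except that $x$ has an arrow. Every state outside $\mathcal T_x$ has a path of arrows to its own root. Such a state cannot lie on a cycle, so it keeps its card during all later removals.

The final path from $x$ therefore either ends inside $\mathcal T_x$, or steps into another tree of $\mathcal F$ and follows it to its root. That is, $y(x)$ is either a non-root state of $\mathcal T_x$, or the root of a tree adjacent to $\mathcal T_x$ in $G$.

\emph{Counting.} By \eqref{eq:coupling}, the left side of \eqref{eq:forest} is the mean number of roots $x$ with $y(x)\in Y$. We bound this number for every realization. Let $Y_0$ be the set of roots in $Y$. A state of $Y\setminus Y_0$ can equal $y(x)$ only for the root $x$ of its own tree. These states contribute at most $|Y\setminus Y_0|$.

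Contract each tree of $\mathcal F$ to its root, obtaining a connected graph $G'$. Every remaining root to be counted has a neighbour in $Y_0$ in $G'$. If $G'$ has only one vertex, there are none. Otherwise, take a spanning tree of each component of the subgraph induced on $Y_0$, and attach each outside neighbour of $Y_0$ to $Y_0$ by one edge. Extend the resulting forest to a spanning tree $\mathcal T'$ of $G'$, with $\ell'$ leaves. Every vertex with a neighbour in $Y_0$ still has one in $\mathcal T'$. The number of such vertices is thus at most
\[
\sum_{y\in Y_0}\deg_{\mathcal T'}y\le2|Y_0|+\sum_v\max(\deg_{\mathcal T'}v-2,0)=2|Y_0|+\ell'-2.
\]
Representing each edge of $\mathcal T'$ by an edge of $G$ and adding $\mathcal F$ gives a spanning tree of $G$. It has a leaf inside $\mathcal T_x$ for every leaf $x$ of $\mathcal T'$, so $\ell'\le\ell$. The total count is at most $\ell-2+2|Y|$.
\end{proof}

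\subsection{An Explicit Bound}

Take $\kappa_z=1/(1+\tau d_z/P_z)$. The walker then stops where the process is at an independent exponential time of mean $\tau$. Its stopping place has the law
\[
\hat p(y|x)=\int_0^\infty e^{-t/\tau}p_t(y|x)\,\frac{dt}{\tau}.
\]
Thus $b_x=\hat p(x|x)$. Equation \eqref{eq:spectral} and $1/(1+u)\ge e^{-u}$ give $b_x\ge a_x$. For $y\ne x$, the coupling in \eqref{eq:coupling} gives $R(x,y)=\hat p(y|x)+b_xR(x,y)$, so $R(x,y)\ge\hat p(y|x)/q_x$. Next, $p_{\tau+u}(y|x)\ge p_u(x|x)\,p_\tau(y|x)$. Keeping only $t\ge\tau$ in the integral gives $\hat p(y|x)\ge e^{-1}b_x\,p_\tau(y|x)$.

Altogether, $b_xR(x,y)\ge e^{-1}a_x^2Q(x,y)$. Lemma~\ref{lem:forest} with $f=P$ now yields
\begin{equation}
\frac1e\sum_{x,y}a_x^2Q(x,y)P_y\le\chi:=2+(\ell-2)\Pm.
\label{eq:crude}
\end{equation}
We combine this with the tangent inequality
\begin{equation}
\log t\le\log M-1+t/M\qquad(t,M>0).
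\label{eq:tangent}
\end{equation}
For $t=P_y/P_x$ and $M=e\mu/a_x$, with any $\mu>0$, it gives
\begin{equation}
D_x\le P_xa_x\log\frac{\mu}{a_x}+\frac1{e\mu}\sum_ya_x^2Q(x,y)P_y.
\label{eq:fast}
\end{equation}
If $\mu\ge e$, the function $a\log(\mu/a)$ increases on $(0,1]$. Summing over $x$ then gives $D\le\log\mu+\chi/\mu$. Choosing $\mu=\chi+1$, or $\mu=e$ when $\ell=2$, proves Theorem~\ref{thm:leaf}(a).

\subsection{Slow States}

To obtain the constant in part (b), we must remove the factor $e$ from \eqref{eq:crude} for the states that are rarely seen to change.

\begin{lemma}
\label{lem:slow}
Let $0<\delta<1/3$ and $S=\{x:q_x\le\delta\}$. Then
\begin{equation}
\sum_{x\in S}\sum_yQ(x,y)P_y\le\frac{\ell\Pm+3}{1-3\delta}.
\label{eq:slow}
\end{equation}
\end{lemma}

\begin{proof}
By integration over the level sets of $P$, it suffices to prove, for every nonempty $Y$, that
\begin{equation}
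\sum_{x\in S}Q(x,Y)\le\frac{\ell+3|Y|}{1-3\delta}.
\label{eq:slowY}
\end{equation}
The states of $S\cap Y$ contribute at most $|Y|$, so assume that $S'=S\setminus Y$ is nonempty. Put $Z=S'\cup Y$ and $h=h_Z$. Write $Q_t$ for the kernel $Q$ at interval $t$, and define
\[
u_x=\sup_{0<t\le\tau}Q_t(x,Y)\le1\qquad(x\in S').
\]
For $z\in S'$ and $t\le\tau$, monotonicity of the return probability gives
\begin{equation}
p_t(z|z)\ge1-\delta,\qquad \sum_{y\in Y}p_t(y|z)\le\delta u_z.
\label{eq:stick}
\end{equation}
Let $f$ equal $1$ on $Y$, $\delta u_z$ at $z\in S'$, and $0$ elsewhere. Put $(hf)(x)=\sum_zh(x,z)f(z)$.

Start the process at $x\in S'$. Let $\theta$ be its first time in $Z\setminus\{x\}$, and let $\Gamma\le\theta$ be its last departure from $x$ up to that time. Successive excursions from $x$ are independent and identically distributed, and independent of the holding times at $x$. So the first excursion that reaches $Z\setminus\{x\}$ is independent of its starting time. Hence $X_\theta$ has law $h(x,\cdot)$ and is independent of $\Gamma$.

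Fix $0<t\le\tau$ and put $\gamma=\Prob(\Gamma\le t)>0$. To be in $Y$ at time $t$, the process needs $\Gamma\le\theta\le t$. The strong Markov property at $\theta$ and \eqref{eq:stick} give
\[
A:=\Prob(X_t\in Y)\le\gamma\,(hf)(x).
\]
Now consider the event that $\Gamma\le t$ and $X_\theta\in S'$. If $t<\theta$, the process is outside $Z$ at time $t$. If $t\ge\theta$, it is at $X_\theta$ with conditional probability at least $1-\delta$. Therefore
\[
B:=\Prob(X_t\notin Y\cup\{x\})\ge\gamma(1-\delta)\bigl(1-h(x,Y)\bigr).
\]
Since $(hf)(x)\ge h(x,Y)$, we obtain
\[
Q_t(x,Y)=\frac A{A+B}\le\frac{(hf)(x)}{(hf)(x)+(1-\delta)(1-h(x,Y))}\le\frac{(hf)(x)}{1-\delta}.
\]
Take the supremum over $t$, sum over $x\in S'$, and put $U=\sum_{x\in S'}u_x$. Apply Lemma~\ref{lem:forest} with $\kappa=\mathbf 1_Z$, for which $b=\mathbf 1_Z$ and $R=h$ on $Z$. It gives
\[
(1-\delta)U\le\ell-2+2|Y|+2\delta U.
\]
Thus $U\le(\ell+2|Y|)/(1-3\delta)$, and \eqref{eq:slowY} follows.
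\end{proof}

\subsection{The Worst Case}
\label{sec:worst}

We now prove Theorem~\ref{thm:leaf}(b). Put $L=\log\ell$ and $\Lambda=L-\log L-1$.

\paragraph{Upper bound.} Set
\[
\delta=\frac{1+\log L}{L-1},\qquad M=\frac{\ell}{(1-3\delta)(\Lambda-1)},\qquad \Lambda'=\log M-1,
\]
with $\ell$ large enough that $\delta<1/4$ and $\Lambda>1$. Then $\Lambda\le\Lambda'\le\Lambda+O(\log L/L)$. Let $S$ be as in Lemma~\ref{lem:slow}. We bound the terms of \eqref{eq:Dx} in three ways.

For one state of probability $\Pm$, we use $D_x\le0$. For the other states in $S$, we use \eqref{eq:tangent} and $a_x\le1$ to get
\[
D_x\le P_x\Lambda'+\frac1M\sum_yQ(x,y)P_y.
\]
For the remaining states, we use \eqref{eq:fast} with $\mu=\ell$. They have $a_x<1-\delta$, so
\[
a_x\log\frac{\ell}{a_x}\le(1-\delta)\log\frac{\ell}{1-\delta}\le(1-\delta)L+\delta=\Lambda\le\Lambda'.
\]
Adding these bounds, and using \eqref{eq:crude}, \eqref{eq:slow} and $\chi\le\ell\Pm+3$, we find
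\begin{align*}
D&\le(1-\Pm)\Lambda'+\frac{\ell\Pm+3}{(1-3\delta)M}+\frac{\ell\Pm+3}{\ell}\\
&=(1-\Pm)\Lambda'+\Bigl(\Pm+\frac3\ell\Bigr)\Lambda
\;\le\;\Lambda'+\frac{3\Lambda}{\ell}.
\end{align*}
This is the required upper bound.

\paragraph{Lower bound.} Choose a spanning tree with $\ell\ge3$ leaves. Let $C$ be its set of internal vertices, which is connected. Fix $o\in C$ and a leaf $v$, and let $Z$ consist of $o$ and all the leaves. For small $\eta>0$, give conductance $1$ to the tree edges inside $C$, $\eta$ to the tree edge of $v$, $\eta^2$ to the tree edges of the other leaves, and $\eta^3$ to all other edges of $G$.

As $\eta\to0$, the jump chain started at a leaf steps into $C$ and reaches $o$ before leaving $C$, with probability tending to one. So $h_Z(x,o)\to1$ for every leaf $x$. It also follows that $c^Z_{ov}=c^Z_{vo}\sim\eta$, whereas $c^Z_{ox}\le d_x=O(\eta^2)$ for the other leaves. Hence $h_Z(o,v)\to1$.

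Put $\pi_o=\alpha=1/L$ and $\pi_v=\beta=1/L^2$, and share the remaining probability equally among the other leaves. Lemma~\ref{lem:small}, followed by $\eta\to0$, gives
\[
D^*(G)\ge(1-\alpha-\beta)\log\frac{\alpha(\ell-1)}{1-\alpha-\beta}-(\alpha-\beta)\log\frac\alpha\beta
=\Lambda+O\Bigl(\frac{\log L}{L}\Bigr).
\]
This completes the proof of Theorem~\ref{thm:leaf}.\hfill$\square$

\medskip
\noindent\textbf{Remark:} In this construction the small compartments of $C$ act as a hidden funnel into $o$. The work of the CMD tends to $(1+1/L)\log L$, while the Szilard work tends to $L-1+O(\log L/L)$.

\section{Comparison with the Szilard engine for given kinetics}
\label{sec:comparison}

\subsection{Fixed Barriers}

We now fix the openings between compartments and vary only the volumes and the measurement interval.

\begin{theorem}
\label{thm:rigid}
Fix the conductances of a connected network. The inequality $W_N(\tau)\ge\WS$ holds for all $P$ and all $\tau>0$ if and only if $c_{xy}$ has the same value for all pairs $x\ne y$. In that case it is strict unless $P$ is uniform.
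\end{theorem}

\begin{proof}
\emph{Necessity.} There is nothing to prove for $N=2$. Otherwise, take any set $Z$ of three states. By Lemma~\ref{lem:small}, $D_Z(\pi)\le0$ for all positive probability vectors. The function $D_Z$ is homogeneous of degree one and vanishes at uniform $\pi$. Its partial derivatives there, $\sum_xh_Z(x,y)-1$, must therefore vanish.

So the uniform distribution is stationary for the irreducible kernel $h_Z$, whose stationary distribution is proportional to $d^Z$. The three $d^Z_x$ are thus equal, which forces the three $c^Z_{xy}$ to be equal. The three effective resistances within $Z$ are then equal too. Since $Z$ was arbitrary, all effective resistances $\mathcal R_{xy}$, $x\ne y$, have one value $\mathcal R_0$.

Let $\mathcal L$ be the Laplacian matrix of the conductances and $\mathcal L^+$ its pseudoinverse, so that $\mathcal R_{xy}=\mathcal L^+_{xx}+\mathcal L^+_{yy}-2\mathcal L^+_{xy}$. For every vector $f$ with zero sum,
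\[
f^{\mathsf T}\mathcal L^+f=-\frac12\sum_{x\ne y}\mathcal R_{xy}f_xf_y=\frac{\mathcal R_0}2\sum_xf_x^2.
\]
Hence $\mathcal L$ is a multiple of the orthogonal projection onto these vectors. Its off-diagonal entries $-c_{xy}$ are all equal.

\emph{Sufficiency.} By \eqref{eq:pairs}, it is enough to show that $P_x>P_y$ implies $p_t(x|x)>p_t(y|y)$ for all $t>0$. Rescale time so that the common conductance is $1/N$. The process is then the mean-field trap model \cite{Bouchaud}: it waits at $z$ for an exponential time of rate $r_z=1/P_z$, and then picks a uniformly random state, possibly $z$ itself. Summing over the number of picks, the Laplace transform of $p_t(x|x)$ is
\[
g_x(s)=\frac1{s+r_x}+\frac{r_x}{(s+r_x)^2\,\Sigma(s)},\qquad \Sigma(s)=\sum_z\frac s{s+r_z}.
\]
Let $r=r_x<r'=r_y$. Split $\Sigma=A+B$, where $A$ collects the terms $z=x,y$. Put
\[
\psi=\frac1{1+B},\qquad m=\sqrt{rr'},\qquad \omega=r+r'-2m>0.
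\]
We have $(s+r)(s+r')(1-A)=m^2-s^2$, and therefore
\begin{equation}
g_x-g_y=\frac{r'-r}{(s+r)(s+r')}\Bigl(1+\frac{1-A}{\Sigma}\Bigr)
=\frac{r'-r}{(s+r)(s+r')+(s^2-m^2)\psi}
=\frac{r'-r}{(s+m)\Psi},
\label{eq:laplace}
\end{equation}
where
\[
\Psi(s)=s+s\psi+m(1-\psi)+\frac{\omega s}{s+m}.
\]

Let $\mathcal C$ be the cone of finite sums $F(s)=\alpha+\beta s+\sum_i\gamma_is/(s+\mu_i)$ with $\alpha,\beta,\gamma_i\ge0$ and $\mu_i>0$. These are the rational complete Bernstein functions \cite{SSV}. Every nonzero $F\in\mathcal C$ satisfies
\begin{equation}
\frac1{F(s)}=w_0+\sum_j\frac{w_j}{s+\nu_j},\qquad w_0\ge0,\quad w_j>0,\quad \nu_j\ge0.
\label{eq:partial}
\end{equation}
Indeed, if $F$ is not constant, $\operatorname{Im}F(s)$ has the sign of $\operatorname{Im}s$, $F$ is positive on $(0,\infty)$, and $F'>0$ on the real axis away from the poles. So the poles of $1/F$ are simple, lie in $(-\infty,0]$, and have positive residues. Also, $1/F$ has a finite nonnegative limit at infinity.

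Apply \eqref{eq:partial} to $F=1+B$. Since $\psi(0)=1$, all $\nu_j$ are positive, and
\[
s\psi=w_0s+\sum_j\frac{w_js}{s+\nu_j},\qquad 1-\psi=\sum_j\frac{w_j}{\nu_j}\,\frac s{s+\nu_j}.
\]
Thus $\Psi\in\mathcal C$. Now apply \eqref{eq:partial} to $\Psi$. The constant term vanishes because $\Psi(s)\ge s$, so $1/\Psi$ is the Laplace transform of a strictly positive function. By \eqref{eq:laplace}, $p_t(x|x)-p_t(y|y)$ is the convolution of that function with $(r'-r)e^{-mt}$. It is therefore strictly positive.
\end{proof}

\subsection{Fixed Relaxation Time}

The next bound holds on every network and interpolates towards uncorrelated measurements.

\begin{theorem}
\label{thm:gap}
Put $\rho=e^{-\tau/\trel}$. Every system with detailed balance satisfies
\begin{equation}
W_N(\tau)\ge(1-\rho)\,\WS+\rho\log\frac1{\Pm}.
\label{eq:gap}
\end{equation}
For each $\rho\in(0,1)$, the infimum of $W_N(\tau)/\WS$ over all $N$ and all such systems with this value of $\rho$ is $1-\rho$.
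\end{theorem}

\begin{proof}
Equation \eqref{eq:spectral} gives $(1-\rho)(1-P_x)\le q_x\le1-P_x$. Let $\nu(y)=\sum_xP_xQ(x,y)$ be the law of the final state, and let $A_u=\{y:P_y\le u\}$. Then
\[
\nu(A_u)\ge\sum_{y\in A_u}\sum_{x\ne y}\frac{J_{xy}}{1-P_x}
\ge\sum_{y\in A_u}\sum_{x\ne y}\frac{J_{xy}}{1-P_y}
=\sum_{y\in A_u}\frac{P_yq_y}{1-P_y}\ge(1-\rho)P(A_u).
\]
In the second step, the terms with $x\in A_u$ have the same sum on both sides because $J$ is symmetric, and the other terms have $P_x>P_y$. Integrating against $du/u$ on $(0,\Pm)$ gives
\[
W_N(\tau)+\log\Pm\ge(1-\rho)(\WS+\log\Pm),
\]
which is \eqref{eq:gap}.

For sharpness, take a core $C$ of $m\ge2$ states, each of probability $(1-\epsilon)/m$, and $n$ outer states, each of probability $\epsilon/n$. Let $k_{y\leftarrow x}=P_y$, with an additional $\Omega/m$ when both states are in $C$. Detailed balance holds. The generator is $(\Pi-1)+\Omega(\Pi_C-1)$, where $\Pi$ equilibrates the whole system and $\Pi_C$ equilibrates the core while fixing the outer states. These projections commute, and the relaxation rates are $1$ and $1+\Omega$. So $\trel=1$, and we take $\tau=\log(1/\rho)$.

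From a core state, the next measurement finds an outer state with probability $(1-\rho)\epsilon$, and $a_x\le1/m+e^{-\Omega\tau}$. From an outer state, the cycle ends at an outer state with probability at most $\epsilon$. For large $\Omega$ it follows that
\[
\nu(V\setminus C)\le\frac{(1-\rho)\epsilon}{1-1/m-e^{-\Omega\tau}}+\epsilon^2.
\]
Moreover, $W_N(\tau)\le\log\frac m{1-\epsilon}+\nu(V\setminus C)\log\frac n\epsilon$ and $\WS\ge\epsilon\log\frac n\epsilon$. Hence
\[
\limsup_{n\to\infty}\frac{W_N(\tau)}{\WS}\le\frac{1-\rho}{1-1/m-e^{-\Omega\tau}}+\epsilon.
\]
Letting $m,\Omega\to\infty$ and $\epsilon\to0$ finishes the proof.
\end{proof}

\section{Particular cases}
\label{sec:cases}

\subsection{Linear and Triangular Networks with Three States}
\label{sec:three}

The linear model of \cite{RR} has $c_{01}=P_0$, $c_{12}=P_2$ and $c_{02}=0$. Take $P_0=P_2=0.3$ and $P_1=0.4$. Then
\[
a_0=a_2=0.3+0.5\,e^{-\tau}+0.2\,e^{-5\tau/2},\qquad a_1=0.4+0.6\,e^{-5\tau/2}.
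\]
Since $J_{01}=J_{12}=P_1q_1/2$, Equation \eqref{eq:pairs} gives
\[
D=0.4\Bigl(\frac{q_1}{q_0}-1\Bigr)\log\frac43.
\]
This is positive exactly when $5e^{-\tau}-4e^{-5\tau/2}>1$. The left side starts at $1$, increases and then decreases, and exceeds $1.02$ at $\tau=1.5$. The CMD therefore extracts less than the Szilard engine for all $0<\tau\le1.5$. As $\tau\to0$, the deficit tends to $0.2\log(4/3)\approx0.058$.

The triangular model of \cite{RR} adds $c_{02}=P_0$. For the same probabilities, all three conductances equal $0.3$, and Theorem~\ref{thm:rigid} gives $D<0$ at every $\tau$. For $\tau\le1.5$, closing the triangle thus reverses the outcome of the comparison.

\subsection{Lines and Rings}

The circular box of \cite{RR} is a ring. Lines and rings have $\ell=2$, so $D\le1+2/e<1.74$ for all lengths, volumes, openings and $\tau$. By Theorem~\ref{thm:rigid}, a ring with $N\ge4$ has a positive deficit for some volumes and some $\tau$, even with equal openings.

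For a lower bound, place two states at the centre of a line and $n$ more on each side. Give a state $j$ steps from the central pair a probability proportional to $e^{-j}$. Give the central edge conductance $1$, and the $j$th edge on either side conductance $\eta^j$. For a ring, add a closing edge of conductance $\eta^{n+1}$.

Let $\tau\to0$ and then $\eta\to0$. The central states end their cycles at each other, and every other state ends its cycle one step inwards, which loses one unit of work. The deficit is then the total probability of the non-central states, which tends to $1/e$ as $n\to\infty$. The supremum of $D^*$ over all lines, or over all rings, therefore lies in $[1/e,\,1+2/e]$.

\subsection{Networks of Minimum Degree Three}

A connected graph in which every vertex has at least three neighbours has a spanning tree with at least $N/4+2$ leaves \cite{KW}. For all such networks, Theorem~\ref{thm:leaf} gives
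\[
D^*(G)=\log N-\log\log N+O(1).
\]
Up to a bounded term, a network with three openings per compartment thus has the same worst case as a fully connected one with adjustable barriers.

On networks of bounded degree this is due to unobserved crossings. If $\tau\to0$ with the system held fixed, then $Q(x,y)\to c_{xy}/d_x$. By Jensen's inequality, $D\le\log\sum_{x,y}Q(x,y)P_y$, and in this limit the right side is at most the logarithm of the maximum degree.

\subsection{Thermodynamic Power on a Star}

In \cite{RR} the power is $\Phi_N=W_N/t_N^c$, with cycle time $t_N^c=\tau(1+\sum_xP_x/q_x)$. In the examples studied there it is maximal as $\tau\to0$. This does not extend to all networks.

Take a star with centre $o$ and a leaf $v$, where $P_o=P_v=1/4$ and $c_{ov}=n\ge2$. Add $n$ leaves $x$ with $P_x=c_{ox}=1/(2n)$. These leaves have escape rate $1$. As $\tau\to0$, the cycle time tends to $\sum_xP_x^2/d_x\ge1/2$, and the work tends to
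\[
\log4+\frac{\log(n/2)}{8n+4}<\frac32.
\]
Hence $\Phi_N(0^+)<3$.

Deleting the row and column of $o$ from minus the generator leaves a diagonal matrix with entries $1$ and $4n$. Eigenvalue interlacing then gives $\trel\le1$. At $\tau=1$ we have $q_x\ge\frac34(1-1/e)$ for every state, so $t_N^c<3.13$. Theorem~\ref{thm:gap} gives $W_N(1)\ge\frac12(1-1/e)\log(2n)$. Therefore
\[
\frac{\Phi_N(1)}{\Phi_N(0^+)}>\frac{\log(2n)}{30}.
\]
The power at a finite measurement interval can exceed the power in the continuous limit by an arbitrarily large factor.

\section{Concluding Remarks}

With more than two states, waiting for a change need not lead to a rarer state, and the CMD can fall behind the Szilard engine. For Markov systems with detailed balance, the worst loss on a network is determined, up to an error that vanishes for large $\ell$, by the number $\ell$ of leaves that a spanning tree can have. In particular, it stays bounded on a family of networks exactly when $\ell$ does. Equal barriers between all pairs of states are the only ones that exclude a loss for all energies and all $\tau$. On any network, the loss is at most a fraction $e^{-\tau/\trel}$ of the Szilard work.

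Two questions remain open. We have not determined the exact worst case for long lines and rings, and it would be interesting to know whether it is $1/e$. Also, Lemma~\ref{lem:forest} does not use the symmetry of the conductances, but our passage from exponential to periodic measurement times does. We do not know whether Theorem~\ref{thm:leaf} extends to driven networks.

\end{document}
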